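\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dec}{dec}

\title{Soft abstractions of binary states:\\ a learning cost set by erased information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person tidying a busy kitchen can keep only a small part of it in order, because disorder returns as fast as it is removed. This paper shows that a similar limit on control makes learning cheap. We consider MDPs on $N$ binary variables and the rate-distortion abstraction for Hamming distortion, which flips each variable independently with probability $p$. Its effective size is exponential in $N$. We show that its cost is governed instead by the number of bits $b$ that the dynamics erase per step, defined as the logarithm of the largest column sum of the transition matrix. Suppose that the flips occur in the environment, just before each action takes effect. Then, for fixed $p$, Q-learning with polynomial features finds a policy whose expected long-run reward is within $\epsilon$ of optimal in time $N^{O(b+\log(1/\epsilon))}$, from one trajectory of random play. Rewards and dynamics are unknown and otherwise arbitrary. If the flips occur only in the encoder, a simulator suffices to solve the abstract Bellman equation in an average norm, with the logarithm of the horizon added to the exponent. For small fixed $p$ and $\epsilon$, learning from $2^{o(N)}$ samples is possible exactly when $b=o(N)$. For $b$ between a large constant and $\sqrt N$, statistical-query learners have complexity $N^{\Omega(b)}$.
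\end{abstract}

\section{Introduction}

Abstractions are usually judged by how much they keep. A partition with $k$ cells gives a table with $k$ entries, and the cost of learning grows with $k$. \citet{rosas} extends this accounting to soft state-action abstractions built from rate-distortion theory. An encoder that retains $I$ bits is assigned the effective size $2^I$, and its resolution is raised as learning proceeds. Behind that construction lies a general question: how much of the information in a task does an agent have to handle?

For systems with many variables, the effective size gives a discouraging answer. Reproducing $N$ uniform bits with a fraction $p<1/2$ of errors takes $N(1-h(p))$ bits, where $h$ is the binary entropy. Compression therefore changes the base of the exponential but does not remove it. The same holds for methods that sample a random grid of states~\citep{rust,bray}. The usual way out is to assume local interactions, or a function class that is known to fit the task.

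But does a soft abstraction really cost its effective size? A soft encoder smooths the value function, and smooth functions of many variables have short descriptions on most states. The obstacle is that a controller need not stay among those states. It can steer into a tiny region where the description fails, and each further step lets it reach a smaller one.

This paper resolves the conflict by an entropy balance. To concentrate the state, the dynamics must map many state-action pairs to the same successor, and thereby erase information. Softness undoes a fixed fraction of the concentration at every step. The two effects balance at a level that depends on neither the number of variables nor the horizon. As a result, tasks whose dynamics merge almost nothing are easy to learn, although they offer little to compress.

Throughout, states are strings of $N$ bits, softness means independent flips at rate $p$, and the dynamics erase at most $b$ bits per step (Definition~\ref{def:erasure}). The main contributions are:
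\begin{itemize}
\item \emph{Solving a soft abstraction far below its effective size.} Given a simulator, the abstract Bellman equation with horizon $H$ can be solved to expected average error $\epsilon$ in time $N^{O(b/p^2+\log(H/\epsilon)/p)}$ (Theorem~\ref{thm:solve}). For $p<1/4$, a hard abstraction of the same distortion needs exponentially many samples (Proposition~\ref{prop:hard}).
\item \emph{Efficient learning from one trajectory.} If the flips occur in the environment before each action takes effect, a policy with expected average-reward loss $\epsilon$ can be learned in time $N^{O(b/p^4+\log(1/\epsilon)/p^2)}$ (Theorem~\ref{thm:learn}). This is polynomial for fixed $b$, $p$ and $\epsilon$. It needs no resets, and no assumption of locality, realisability or coverage.
\item \emph{Converses.} For $p\le1/40$ and in the ranges stated in Theorem~\ref{thm:lower}, the term $b/p^2$ is necessary up to logarithmic factors, and the term $\log(1/\epsilon)/p$ is necessary. Statistical-query learners need an exponent of $N$ that is linear in $b$.
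\end{itemize}

\section{Related Work}

\paragraph{Soft abstractions and rate-distortion.}
Soft state aggregation goes back to \citet{singh}, and \citet{abel} treat state abstraction as lossy compression. \citet{rosas} combines soft state-action encoders with bisimulation distortions~\citep{ferns}, and splits value error into a learning term and an abstraction term. We use the abstract Bellman operator from the experiments of that work, and ask what it costs to make the learning term small.

\paragraph{Large MDPs.}
Guarantees for factored MDPs require each variable to depend on a few others, and generally call a planning oracle~\citep{kearnskoller,osband}. Analyses of fitted value iteration assume a function class that is nearly closed under backups, together with bounded concentrability~\citep{munos,chenjiang}. Coverability can replace the latter assumption in online learning~\citep{xie}. Our error propagation is the standard one. The new step is to derive approximate closure, coverage by random play, and a bounded effective horizon from noise and erasure alone. Fourier features for value functions were proposed by \citet{konidaris}.

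\paragraph{Noise as a resource.}
Random grids solve MDPs with bounded transition densities~\citep{rust}, a condition that forces almost all variables to be nearly memoryless~\citep{bray}. In our setting every variable may carry memory, and the density bound can be $(2-2p)^N$. Sparse sampling~\citep{kmn} does not depend on the number of states, but is exponential in the horizon and needs a simulator at each decision. The effect of noise on such local planning is studied in~\citep{noise}. \citet{ren} obtain linear features from Gaussian noise when the dynamics belong to a given class, and \citet{golowich} obtain quasi-polynomial algorithms for observable POMDPs. To our knowledge, no subexponential learner was known for the class considered here.

\paragraph{Low-degree learning and reversible computation.}
Learning by estimating low-degree Fourier coefficients is due to \citet{lmn}. That noise drives a reversible circuit to equilibrium is due to \citet{abin}, and truncation of high-degree terms is used to simulate noisy quantum circuits~\citep{agllv}. Erasure and entropy reduction by feedback are classical themes~\citep{landauer,touchette}. We borrow these ideas and apply them to unknown dynamics under feedback, where the Bellman maximum creates new high-degree terms at every step.

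\section{Soft abstractions of binary states}
\label{sec:soft}

Let $\cM=(\cS,\cA,P,r,\gamma)$ be an MDP with $\cS=\{0,1\}^N$, $N\ge2$, and $A:=|\cA|\ge2$. Rewards are random variables in $[0,1]$ with mean $r(s,a)$. We write $H=1/(1-\gamma)$ and normalise values to $[0,1]$, so the optimality operator is
\[
(FQ)(s,a)=(1-\gamma)r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}Q(s',a').
\]

Take the uniform reference measure and the Hamming distortion on states, and preserve action labels. At inverse temperature $\beta$, the rate-distortion objective is minimised by the identity decoder together with the encoder $\nu_p$ that flips each bit independently with probability $p=1/(1+e^\beta)$~\citep{cover}. We assume $0<p<1/2$. The effective size of this abstraction is $A\,2^{N(1-h(p))}$. Its grounding operator is
\[
(\Gamma v)(s)=\sum_u\nu_p(u\mid s)\,v(u),
\]
applied separately to each action. The abstract Bellman equation of \citet{rosas} reads $\bar Q=F\Gamma\bar Q$. Its grounded solution $Q_p=\Gamma\bar Q$ is the unique solution of
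\begin{equation}
Q_p=\Gamma FQ_p. \label{eq:soft}
\end{equation}

\begin{definition}
The \textbf{softened MDP} $\cM_p$ evolves as follows. The agent observes $s$ and chooses $a$. A perturbed state $u\sim\nu_p(\cdot\mid s)$ is drawn. The reward and next state are then those of $\cM$ at $(u,a)$.
\end{definition}

The function $Q_p$ is the optimal action-value function of $\cM_p$, so \eqref{eq:soft} has two readings. If the environment is $\cM$, softness is a design choice, and contraction bounds the abstraction error by
\begin{equation}
\|Q_p-Q^*\|_\infty\le H\,\|\Gamma Q^*-Q^*\|_\infty. \label{eq:abs}
\end{equation}
If the environment is $\cM_p$, the variables drift between observation and action, and there is no abstraction error. We write $V_p=\max_aQ_p(\cdot,a)$, and $V^\pi$ for the normalised value of a policy $\pi$ in $\cM_p$.

Norms $\|\cdot\|_q$, inner products, and expectations of functions on $\cS$ refer to the uniform measure. A state law is identified with its density $f$. Put $\rho=1-2p$, and $\chi_U(s)=(-1)^{\sum_{i\in U}s_i}$ for $U\subseteq\{1,\dots,N\}$. These functions form an orthonormal basis, and $D_d=\sum_{k\le d}\binom Nk\le(N+1)^d$ of them have degree $|U|\le d$. The operator $\Gamma$ is self-adjoint, and we use three classical facts about it~\citep{odonnell}:
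\begin{align}
\Gamma\chi_U&=\rho^{|U|}\chi_U, \label{eq:spec}\\
\|\Gamma f\|_2&\le\|f\|_{1+\rho^2}, \label{eq:hyper}\\
\ip{f}{\Gamma g}&\ge\big(\E f^{2p}\;\E g^{2p}\big)^{1/(2p)}\qquad\text{for }f,g\ge0. \label{eq:reverse}
\end{align}
Inequality \eqref{eq:hyper} is hypercontractivity~\citep{bonami}, and \eqref{eq:reverse} is the two-function form of reverse hypercontractivity~\citep{borell,morss}.

\section{Erasure and learning errors}

\subsection{How far a policy can concentrate the state}

\begin{definition}
\label{def:erasure}
The MDP $\cM$ \textbf{erases at most $b$ bits} per step if
\[
\sum_{s,a}P(s'\mid s,a)\le2^b\qquad\text{for every }s'\in\cS.
\]
\end{definition}

Averaging over $s'$ shows that $b\ge\log_2A\ge1$. For deterministic dynamics, the condition says that at most $2^b$ pairs share a successor. The least such $b$ is then the maximum, over input laws, of the conditional entropy of the pair given its successor.

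If each action applies an arbitrary bijection or doubly stochastic kernel, one can take $b=\log_2A$. If each action also overwrites up to $j$ variables, one can take $b=j+\log_2A$. All variables may interact with each other. Further independent flips before or after $P$ do not increase $b$, so the results on $\cM_p$ also cover unknown flip rates in $[p,1/2]$.

We measure concentration by the \emph{deficit} $\dfc(f)=\log_2\|f\|_2^2$, which is $N$ minus the R\'enyi entropy of order two. It is $0$ for the uniform law and $N$ for a point mass. By a \emph{step} we mean one transition of $\cM_p$ under any, possibly randomised, policy.

\begin{lemma}[Entropy balance]
\label{lem:balance}
If a step takes the law $f$ to $f_1$, then $\dfc(f_1)\le(1-2p)\dfc(f)+b$. (Proof in Appendix~\ref{app:balance}.)
\end{lemma}

\begin{definition}
Let $\Lambda=2^{(b+2)/(2p)}$. A law $f$ is \textbf{spread} if $\|f\|_2^2\le\Lambda$. The set of spread laws is $\cD$, and $\cD^+$ is the set of laws obtained from $\cD$ by one step. For a set $\cC$ of laws and $e:\cS\times\cA\to\mathbb R$, let
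\[
\|e\|_{\cC}=\sup_{f\in\cC}\ip{f}{\max_a|e(\cdot,a)|}.
\]
\end{definition}

Lemma~\ref{lem:balance} has three immediate consequences.
\begin{enumerate}
\item[(S1)] Every $f\in\cD^+$ has $\|f\|_2^2\le\Lambda/4$. Thus $\cD^+\subseteq\cD$, and both sets are closed under steps.
\item[(S2)] From any state, the law after $t_0=\lceil(\ln N)/(2p)\rceil$ steps is spread, since its deficit is at most $1+b/(2p)$.
\item[(S3)] Every stationary law of a stationary policy has deficit at most $b/(2p)$, and hence lies in $\cD^+$.
\end{enumerate}
So $\|\cdot\|_{\cD}$ dominates the average error under the uniform law. It also dominates the average error along any policy in $\cM_p$ after a short transient.

\subsection{Decomposing the error of the abstract solution}

Suppose that a simulator of $\cM$ is available. Start from $Q_0=0$. At iteration $k$, for each action $a$, query $n$ fresh uniform states $s_i$ and record $Y_i=(1-\gamma)R_i+\gamma\max_{a'}Q_k(s_i',a')$. Then set
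\begin{equation}
Q_{k+1}(s,a)=\clip\Big(\sum_{|U|\le d}\rho^{|U|}\chi_U(s)\,\frac1n\sum_{i=1}^nY_i\chi_U(s_i)\Big), \label{eq:fit}
\end{equation}
where $\clip$ is the projection onto $[0,1]$. Running times below count arithmetic operations.

\begin{theorem}[Cost of a soft abstraction]
\label{thm:solve}
If $\cM$ erases at most $b$ bits per step, then for all $d$, $n$ and $K$,
\begin{equation}
\E\|Q_K-Q_p\|_{\cD}\le\gamma^K+H\sqrt{A\Lambda}\,
\Big(\underbrace{D_d/n}_{\text{sampling error}}+\underbrace{\rho^{2d}}_{\text{truncation error}}\Big)^{1/2}. \label{eq:main}
\end{equation}
In particular, expected error $\epsilon\in(0,1/2]$ is reached with $2^{O(d)}D_d$ samples and in time $N^{O(d)}$, where
\[
d=O\Big(\frac b{p^2}+\frac{\log(H/\epsilon)}p\Big).
\]
The greedy policy $\hat\pi$ of $Q_K$ then satisfies $\E\ip{f}{V_p-V^{\hat\pi}}\le2H\epsilon$ for every spread law $f$. (Proof in Appendix~\ref{app:solve}.)
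\end{theorem}

Adding \eqref{eq:abs} to \eqref{eq:main} bounds the distance to the concrete $Q^*$. The rate of the encoder appears in neither bound. This suggests a different way of pricing these abstractions:

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Erasure principle}: For a bit-flip encoder, the resolution needed for learning is set by the bits that the dynamics erase per step, however many bits the encoder retains.}}
\end{center}

The adaptive rule of \citet{rosas} applies directly to the two terms in \eqref{eq:main}. Given $n$ samples per action and iteration, use the largest degree $d$ with $D_d/n\le\rho^{2d}$. This choice needs no knowledge of $b$, and its expected error is at most $\gamma^K+H\sqrt{2A\Lambda}\,\rho^d$.

\section{Learning from a single trajectory}

We now take the environment to be $\cM_p$ and remove both the simulator and the horizon. Let $g^\pi(s)$ be the long-run average reward of $\pi$ from $s$, and let $g^*(s)$ be its optimum. The \emph{loss} of a stationary policy $\pi$ is $\max_s\,(g^*(s)-g^\pi(s))$.

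\subsection{Coverage and the effective horizon}

Two spread laws may have disjoint supports, but they overlap after the bits are flipped. This has two consequences. The first is that random play detects the errors that matter to other policies.

\begin{lemma}[Random play covers]
\label{lem:cover}
Draw $s_0$ from a spread law. Take a uniformly random action to reach $s_1$, and draw another uniform action $a_1$. Then every $e:\cS\times\cA\to[-1,1]$ satisfies
\[
\|e\|_{\cD^+}\le\Lambda\big(A^2\,\E|e(s_1,a_1)|\big)^p.
\]
(Proof in Appendix~\ref{app:overlap}.)
\end{lemma}

The second is that no spread law keeps a lasting advantage over another. The proof does not require individual policies to mix, and in general they need not.

\begin{lemma}[Bounded effective horizon]
\label{lem:horizon}
Let $\delta=A^{-1}(2A^2\Lambda)^{-1/(2p)}$. For every $\gamma$ and all spread laws $f,f'$,
\[
\ip{f-f'}{V_p}\le(1-\gamma)/\delta.
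\]
(Proof in Appendix~\ref{app:overlap}.)
\end{lemma}

\subsection{Q-learning with polynomial features}

Let $\psi(s,a)\in\mathbb R^{A\times D_d}$ have entries $(\chi_U(s))_{|U|\le d}$ in block $a$, and zeros elsewhere.

\paragraph{Algorithm.} The agent acts uniformly at random throughout and is never reset.
\begin{enumerate}
\item Fix $\gamma$, $d$, $n$ and $K$. Set $Q_0=0$ and $\eta=\sqrt{A/(D_dn)}$.
\item In round $k=0,\dots,K-1$, set $c_1=0$ and repeat the following for $i=1,\dots,n$. Let $t_0+1$ steps pass, and record the next transition $(s_i,a_i,R_i,s_i')$. With $q_i=\clip(c_i\cdot\psi)$, update
\[
Y_i=(1-\gamma)R_i+\gamma\max_aQ_k(s_i',a),\qquad
c_{i+1}=c_i-\eta\,\big(q_i(s_i,a_i)-Y_i\big)\psi(s_i,a_i).
\]
\item End the round by setting $Q_{k+1}=q_i$ for a uniformly random $i\in\{1,\dots,n\}$.
\item After $K$ rounds, return the greedy policy of $Q_K$.
\end{enumerate}
This is Q-learning with a frozen target. The clipped update is a stochastic form of GLM-tron~\citep{glmtron}.

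\begin{theorem}[Learning at a cost set by erasure]
\label{thm:learn}
Given $b$, $p$ and $\epsilon\in(0,1/2]$, the parameters can be chosen with
\[
d=O\Big(\frac b{p^4}+\frac{\log(1/\epsilon)}{p^2}\Big)
\]
so that the following holds. For every $\cM$ that erases at most $b$ bits per step, and every initial state, the algorithm run in $\cM_p$ returns a policy of expected loss at most $\epsilon$. It uses $2^{O(d)}D_d\log N$ steps and time $N^{O(d)}$. (Proof in Appendix~\ref{app:learn}.)
\end{theorem}

For example, fix $p$ and $\epsilon$, and let two actions apply two unknown permutations of $\{0,1\}^N$, with an arbitrary unknown reward. Such a task generally takes more than $2^N$ bits to describe, yet its softened version is learned in polynomial time. With $N$ actions that each permute the states and reset one variable, the time is $N^{O(\log N)}$.

The position of the noise matters. If bits were flipped only after the action had taken effect, the best action could be an arbitrary function of the observed state, and no generalisation would be possible.

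\section{Hard cases}

This section asks whether softness, small erasure and moderate accuracy are each needed.

\subsection{Hard abstractions}

A hard abstraction sends each state $s$ to a representative $\varphi(s)$. Its grounded solution satisfies $Q(s,a)=(FQ)(\varphi(s),a)$.

\begin{proposition}
\label{prop:hard}
Let $p<1/4$, and let $\varphi$ have average Hamming distortion at most $pN$. Estimating its grounded solution to expected error $1/8$ under the uniform law takes at least $2^{N(1-h(2p))-2}$ simulator calls in the worst case, even for $b=1$ and $\gamma=0$. (Proof in Appendix~\ref{app:lower}.)
\end{proposition}

Soft and hard abstractions of equal distortion can therefore differ exponentially in cost.

\subsection{Erasure and accuracy}

A simulator of $\cM$ can also simulate $\cM_p$, so lower bounds against it apply to trajectories as well. We also consider \emph{statistical-query} learners~\citep{kearnssq}. Such a learner sees no samples. It asks for means of $[-1,1]$-valued functions of a transition $(s,a,R,s')$ under stationary random play in $\cM_p$, and each answer may be wrong by a tolerance $\tau$.

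\begin{theorem}[Converses]
\label{thm:lower}
There are absolute constants $c,b_0,N_0>0$ with the following property. Let $p\le1/40$. Suppose that a learner returns a stationary policy for $\cM_p$ of expected loss at most $\epsilon$ whenever $\cM$ erases at most $b$ bits per step.
\begin{enumerate}
\item[(i)] Let $b_0\le b\le p^2N$ and $\epsilon\le p$. If it makes at most $n$ adaptive calls to a simulator of $\cM$, then
\[
\log n\ge\frac{c\,b}{p^2\log(1/p)}.
\]
\item[(ii)] Let $b\ge1$. If it makes at most $n$ such calls, then $n\ge\epsilon^2\binom Nk$ for every $1\le k\le N$ with $\rho^k\ge12\epsilon$.
\item[(iii)] Let $N\ge N_0$, $b_0\le b\le\sqrt N$ and $\epsilon\le1/4$. If it uses statistical queries, then it needs more than $N^{cb}$ of them or a tolerance below $N^{-cb}$.
\end{enumerate}
Parts (i) and (ii) also hold when the loss is the normalised discounted loss from a uniform state, with $\gamma=1-p$. (Proof in Appendix~\ref{app:lower}.)
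\end{theorem}

The construction for (i) explains the factor $p^{-2}$ in Theorem~\ref{thm:solve}. By erasing $b$ bits per step, a controller can accumulate about $b/p$ clean bits. Used as parity checks, these protect about $b/p^2$ other bits for one step, up to a logarithm. The reward can then depend arbitrarily on the protected bits.

When $d=o(N)$ we have $2^{O(d)}D_d=2^{o(N)}$. Combining Theorem~\ref{thm:learn} with part (i), applied to $\min(b,p^2N)$, gives an exact threshold.

\begin{corollary}
Fix $0<\epsilon\le p\le1/40$. The softened versions of the MDPs that erase at most $b(N)$ bits per step can be learned to expected loss $\epsilon$ from $2^{o(N)}$ samples if and only if $b(N)=o(N)$.
\end{corollary}

\section{Conclusion}

How much of a task must an agent handle in order to solve it? For binary states under independent flips, the worst-case answer is given by the information that the dynamics erase. Erasure limits how far a policy can concentrate the state. That one limit bounds the degree of the features, the amount of exploration and the planning horizon.

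The results have a definite scope. They concern the Hamming encoder with a uniform reference, rather than the encoder of an arbitrary bisimulation metric. The value guarantee is an average over spread laws, and the policy guarantees concern $\cM_p$. The \texttt{SysAdmin} benchmark~\citep{guestrin} used by \citet{rosas} is outside the tractable range, because its contagion dynamics erase a number of bits proportional to $N$.

Three questions seem natural next. Can the uniform measure be replaced by the equilibrium of an interacting system? Can directed exploration reduce the $p^{-4}$ of Theorem~\ref{thm:learn} to $p^{-2}$? And where between $2^{\Omega(b)}$ and $N^{O(b)}$ does the sample complexity lie when computation is unrestricted?

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:balance}}
\label{app:balance}

\begin{proof}
Let $\pi$ be the policy and put $f_a(s)=f(s)\pi(a\mid s)$. Then
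\[
f_1(s')=\sum_{u,a}P(s'\mid u,a)\,(\Gamma f_a)(u).
\]
Cauchy--Schwarz and Definition~\ref{def:erasure} give $f_1(s')^2\le2^b\sum_{u,a}P(s'\mid u,a)(\Gamma f_a)(u)^2$. Average this over $s'$. The functions $\Gamma f_a$ are nonnegative and sum to $\Gamma f$, so
\[
\|f_1\|_2^2\le2^b\sum_a\|\Gamma f_a\|_2^2\le2^b\|\Gamma f\|_2^2.
\]
By \eqref{eq:hyper} and H\"older's inequality,
\[
\|\Gamma f\|_2\le\|f\|_{1+\rho^2}\le\|f\|_1^{1-\theta}\|f\|_2^\theta,
\qquad\theta=\frac{2\rho^2}{1+\rho^2}\le\rho.
\]
Since $\|f\|_1=1\le\|f\|_2$, taking logarithms proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:solve}}
\label{app:solve}

\begin{proof}
Condition on $Q_k$ and fix $a$. The sample mean in \eqref{eq:fit} is an unbiased estimate of the coefficient of $\chi_U$ in $(FQ_k)(\cdot,a)$, with variance at most $1/n$. That function has norm at most $1$. By \eqref{eq:spec}, the part of $(\Gamma FQ_k)(\cdot,a)$ above degree $d$ has norm at most $\rho^d$. Clipping cannot increase the error. Hence Parseval's identity shows that $e_k=Q_{k+1}-\Gamma FQ_k$ satisfies
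\[
\E\|e_k(\cdot,a)\|_2^2\le D_d/n+\rho^{2d}.
\]
By Cauchy--Schwarz, $\|e_k\|_{\cD}^2\le\Lambda\sum_a\|e_k(\cdot,a)\|_2^2$. Jensen's inequality and Lemma~\ref{lem:propagate} below, with $\cC=\cD$, now give \eqref{eq:main} and the bound on the greedy policy.

For the cost, put $M=8A\Lambda H^2/\epsilon^2$ and choose
\[
d=\lceil(\ln M)/(4p)\rceil,\qquad n=\lceil MD_d\rceil,\qquad K=\lceil H\ln(2/\epsilon)\rceil.
\]
As $\rho^{2d}\le e^{-4pd}\le1/M$, the right side of \eqref{eq:main} is at most $\epsilon$. Since $\log_2A\le b$ and $\log\Lambda=O(b/p)$, the degree has the stated order. The number of samples is $KAn=2^{O(d)}D_d$, and each is processed in $O(AD_dN)$ operations.
\end{proof}

The proof used the following form of a standard propagation argument~\citep{munos}.

\begin{lemma}
\label{lem:propagate}
Let $\cC$ be a set of laws closed under steps, let $Q_0=0$, and let $e_k=Q_{k+1}-\Gamma FQ_k$. Then
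\[
\|Q_K-Q_p\|_{\cC}\le\gamma^K+\sum_{k<K}\gamma^{K-1-k}\|e_k\|_{\cC}.
\]
If $\pi$ is greedy for $Q$ and $f\in\cC$, then $\ip{f}{V_p-V^\pi}\le2H\|Q-Q_p\|_{\cC}$.
\end{lemma}

\begin{proof}
Put $v=\max_a|Q-Q_p|(\cdot,a)$. In $\cM_p$ we have $|\Gamma FQ-Q_p|(s,a)\le\gamma\,\E[v(s')\mid s,a]$. The actions that maximise the right side define a policy, and its step maps $\cC$ into itself. Thus $\|\Gamma FQ-Q_p\|_{\cC}\le\gamma\|Q-Q_p\|_{\cC}$, and the first claim follows by induction.

For the second claim, greediness gives $V_p(s)-Q_p(s,\pi(s))\le2v(s)$. Along the trajectory of $\pi$ from $s_0\sim f$,
\[
\ip{f}{V_p-V^\pi}=\sum_{t\ge0}\gamma^t\,\E\big[V_p(s_t)-Q_p(s_t,\pi(s_t))\big],
\]
and the law of every $s_t$ lies in $\cC$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:cover} and~\ref{lem:horizon}}
\label{app:overlap}

Both proofs use the following inequality. If $f$ is a density with $\|f\|_2^2\le L$ and $g:\cS\to[0,1]$, then
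\begin{equation}
\ip{f}{\Gamma g}\ge(\E g/L)^{1/(2p)}. \label{eq:overlap}
\end{equation}
Indeed, $\E g^{2p}\ge\E g$. Jensen's inequality for the convex function $t\mapsto t^{2p-1}$, under the law $f$, gives $\E f^{2p}\ge(\E f^2)^{2p-1}\ge1/L$. Substituting both bounds into \eqref{eq:reverse} proves \eqref{eq:overlap}.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $f$ be the law of $s_0$. Define
\[
v=\max_a|e(\cdot,a)|,\qquad g(u)=\max_a\sum_{s'}P(s'\mid u,a)v(s').
\]
Each of the two random actions attains the relevant maximum with probability at least $1/A$. Therefore $\ip{f}{\Gamma g}\le A^2\,\E|e(s_1,a_1)|$.

Now take any step from any spread law $f'$. The mean of $v$ after that step is at most
\[
\ip{f'}{\Gamma g}\le\sqrt\Lambda\,\|g\|_2\le\sqrt{\Lambda\,\E g}\le\Lambda\,\ip{f}{\Gamma g}^p,
\]
where the last inequality is \eqref{eq:overlap} with $L=\Lambda$. Combining the two bounds proves the claim.
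\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:horizon}]
Let $\omega\in[0,1]$ be the supremum of $\ip{f-f'}{V_p}$ over spread laws, and fix spread $f$ and $f'$. Let $\pi$ be a deterministic policy that is optimal for discount $\gamma$. Under $f$, it uses some action $a$ with probability at least $1/A$. Let $\tilde f$ be $f$ conditioned on this event, so that $\|\tilde f\|_2^2\le A^2\Lambda$.

Put $B=\{\Gamma\tilde f\le\Gamma f'\}$. Either $B$ or its complement has uniform measure at least $1/2$, so \eqref{eq:overlap} gives
\[
\E\min(\Gamma\tilde f,\Gamma f')=\ip{\tilde f}{\Gamma\mathbf 1_B}+\ip{f'}{\Gamma\mathbf 1_{B^c}}\ge(2A^2\Lambda)^{-1/(2p)}.
\]
Take one step from $f$ using $\pi$, and one step from $f'$ using the constant action $a$. The two laws of the pair (perturbed state, action) have a common part of mass $\delta\le1/2$. Hence the next-state laws can be written as
\[
f_1=\delta f_0+(1-\delta)f_2,\qquad f_1'=\delta f_0+(1-\delta)f_2'
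\]
for some laws $f_0,f_2,f_2'$. Since $f_2\le2f_1$ and $f_2'\le2f_1'$, both are spread by (S1).

The Bellman equation gives $\ip{f}{V_p}\le1-\gamma+\gamma\ip{f_1}{V_p}$ and $\ip{f'}{V_p}\ge\gamma\ip{f_1'}{V_p}$. Subtracting and taking the supremum yields $\omega\le1-\gamma+(1-\delta)\omega$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}
\label{app:learn}

\begin{proof}
With $\delta$ as in Lemma~\ref{lem:horizon}, choose
\begin{gather*}
H=\frac2{\epsilon\delta},\qquad K=\Big\lceil H\ln\frac{8H}\epsilon\Big\rceil,\qquad
\zeta=\frac1{A^2}\Big(\frac\epsilon{8\Lambda H^2}\Big)^{1/p},\\
d=\Big\lceil\frac1{2p}\ln\frac{2\sqrt\Lambda}{\zeta^2}\Big\rceil,\qquad
n=\Big\lceil\frac{4AD_d}{\zeta^4}\Big\rceil.
\end{gather*}
Then $\log H=O(b/p^2+\log(1/\epsilon))$ and $\log(1/\zeta)=O(b/p^3+\log(1/\epsilon)/p)$. So $d$ has the stated order, and the number of steps is $Kn(t_0+2)=2^{O(d)}D_d\log N$. Each update takes $O(AD_dN)$ operations.

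\emph{One round.} Condition on the history before round $k$, and write $y=\Gamma FQ_k$ and $x_i=(s_i,a_i)$. Let $c^*$ hold the Fourier coefficients of $y$ of degree at most $d$. Then $|c^*|^2\le A$, and $y-c^*\cdot\psi$ has norm at most $\rho^d$ for each action.

Expand $|c_{i+1}-c^*|^2$ and sum over $i$. Since $|\psi|^2=D_d$ and $|q_i(x_i)-Y_i|\le1$, this gives
\begin{equation}
\sum_{i=1}^n\big(q_i(x_i)-Y_i\big)\,(c_i-c^*)\cdot\psi(x_i)\le\frac A{2\eta}+\frac{\eta nD_d}2=\sqrt{AD_dn}. \label{eq:sgd}
\end{equation}
Given $x_i$ and all earlier events, $Y_i$ has mean $y(x_i)\in[0,1]$. For real $z,z^*$ and $t\in[0,1]$,
\[
(\clip z-t)(z-z^*)\ge(\clip z-t)^2-|t-z^*|.
\]
By (S1) and (S2), the law of $s_i$ is spread, so $\E|y-c^*\cdot\psi|(x_i)\le\sqrt\Lambda\rho^d$. Taking expectations in \eqref{eq:sgd} therefore yields
\[
\frac1n\sum_{i=1}^n\E\big(q_i(x_i)-y(x_i)\big)^2\le\sqrt{AD_d/n}+\sqrt\Lambda\,\rho^d\le\zeta^2.
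\]

The function $q_i$ is determined before the $t_0+1$ steps that lead to $s_i$. Conditionally on the history at that time, the state after $t_0$ of those steps has a spread law, by (S2). So Lemma~\ref{lem:cover} applies conditionally to $e=q_i-y$. Averaging over $i$ and using Jensen's inequality, we obtain
\[
\E\|Q_{k+1}-\Gamma FQ_k\|_{\cD^+}\le\Lambda(A^2\zeta)^p=\frac\epsilon{8H^2}.
\]

\emph{All rounds.} Since $\gamma^K\le\epsilon/(8H)$, Lemma~\ref{lem:propagate} with $\cC=\cD^+$ gives $\E\|Q_K-Q_p\|_{\cD^+}\le\epsilon/(4H)$.

\emph{Average reward.} A finite MDP has a stationary policy $\pi^*$ that attains $g^*$ at every state~\citep{puterman}. Fix $s$, and let $\hat\pi$ be the returned policy. Let $\sigma^*$ and $\hat\sigma$ be the Ces\`aro limits of the state laws of $\pi^*$ and $\hat\pi$ from $s$. They are stationary, so they lie in $\cD^+$ by (S3). Stationarity also gives $g^*(s)=\ip{\sigma^*}{V^{\pi^*}}$ and $g^{\hat\pi}(s)=\ip{\hat\sigma}{V^{\hat\pi}}$. By Lemmas~\ref{lem:horizon} and~\ref{lem:propagate},
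\[
g^*(s)\le\ip{\sigma^*}{V_p}\le\ip{\hat\sigma}{V_p}+\frac\epsilon2\le g^{\hat\pi}(s)+2H\|Q_K-Q_p\|_{\cD^+}+\frac\epsilon2.
\]
The last two terms do not depend on $s$, and their sum has expectation at most $\epsilon$.
\end{proof}

\subsection{Proofs of the lower bounds}
\label{app:lower}

We use the fact that a Hamming ball of radius $\alpha m$ in $\{0,1\}^m$ has at most $2^{h(\alpha)m}$ points when $\alpha\le1/2$. Sums of bit strings are taken modulo two. In each proof the instance is random, and a bound on the average loss implies the same bound for some instance.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Use two actions and uniform next states. Let $r(s,a)=\theta(s)$, where the $\theta(s)$ are independent fair bits. The grounded solution is $\theta(\varphi(s))$.

By Markov's inequality, at least half of the states are within distance $2pN$ of their representative. Each representative serves at most $2^{h(2p)N}$ such states. After $n$ calls, the states whose representative has not been queried thus have measure at least $\frac12-n2^{-N(1-h(2p))}$. On each of them the conditional expected error is at least $1/2$. An error of at most $1/8$ therefore forces $n2^{-N(1-h(2p))}\ge1/4$.
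\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Put
\[
j=\lfloor b\rfloor-1,\qquad L=\Big\lfloor\frac1{40p}\Big\rfloor,\qquad m=jL,\qquad\ell=\Big\lfloor\frac m{8h(8p)}\Big\rfloor.
\]
For large $b_0$ we have $m\ge24$ and $\ell=\Theta\big(b/(p^2\log(1/p))\big)$. Also $m+\ell\le b/p^2\le N$.

\emph{The instance.} The state contains a register $y\in\{0,1\}^m$ and a message $z\in\{0,1\}^\ell$. Every transition draws the new message $z'$, and all remaining bits, uniformly at random. Fix a binary $m\times\ell$ matrix $G$, to be chosen below, and draw $\theta:\{0,1\}^\ell\to\{\pm1\}$ uniformly. There are four actions.
\begin{itemize}
\item \emph{Clean} shifts $y$ by $j$ places and inserts zeros. Its reward is $1/2$.
\item \emph{Encode} sets $y'=y+Gz'$. Its reward is $1/2$.
\item \emph{Guess} $a\in\{\pm1\}$ draws $y'$ uniformly. Its reward is $\mathbf 1\{a=\theta(\dec(y,z))\}$.
\end{itemize}
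The column sums are at most $2^j+3\le2^b$.

To define $\dec$, call a pair $(\xi,\xi')\in\{0,1\}^m\times\{0,1\}^\ell$ \emph{light} if $|\xi|\le m/5$ and $|\xi'|\le8p\ell$. Since $h(1/5)<3/4$, there are at most $2^{7m/8}$ light pairs. If some light pair satisfies $\xi+G\xi'=y+Gz$, take the first one and put $\dec(y,z)=z+\xi'$. Otherwise put $\dec(y,z)=z$.

\emph{An informed policy.} In $\cM_p$, repeat the following cycle: clean $L$ times, encode, observe the message $z$, and guess $\theta(z)$. At the guess, the perturbed state is $(Gz+\xi,\,z+\xi')$. The law of $(\xi,\xi')$ depends on neither $G$ nor the state at the start of the cycle.

Each register bit has been exposed to at most $L+1$ rounds of flips, so $\E|\xi|\le m/20$. Also $\E|\xi'|=p\ell$. By Markov's inequality, the pair fails to be light with probability at most $1/4+1/8$. For uniformly random $G$, a given pair with a different second component has the same value of $\xi+G\xi'$ with probability $2^{-m}$. So some light pair does with probability at most $2^{-m/8}\le1/8$. We can therefore fix $G$ so that decoding returns $z$ with probability at least $1/2$.

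Averaged over $\theta$, each guess then earns at least $3/4$. The long-run reward, and the normalised return for $\gamma=1-p$, are both at least
\[
\frac12+\frac{(1-p)^{L+1}}{4(L+2)}\ge\frac12+3p,
\]
where we used $(L+1)p\le1/20$ and $L+2\le3/(40p)$.

\emph{The learner.} After $n$ calls, $\theta$ has been revealed at no more than $n$ messages, and its other values are conditionally uniform. Given the transcript, the state process of the returned policy is independent of those values. At every time $t\ge1$, and at $t=0$ for a uniform start, the perturbed message is uniform. Its decoding lies within distance $8p\ell\le\ell/5$ of it. So a revealed message is decoded with probability at most $n2^{-\ell/4}$, and the expected reward at that time is at most $\frac12+\frac12n2^{-\ell/4}$.

Under either criterion, a loss of at most $p$ thus requires $n\ge4p\,2^{\ell/4}$. For large $b_0$ this is the claim.
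\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Use actions $a\in\{\pm1\}$ and uniform next states. Then one bit is erased, and the two loss criteria coincide. Put $D=\binom Nk$. For independent standard Gaussians $\theta_U$, let
\[
v=\sin\Big(D^{-1/2}\sum_{|U|=k}\theta_U\chi_U\Big).
\]
Rewards are Bernoulli with mean $(1+av(s))/2$. Identify a policy with its mean action $\pi:\cS\to[-1,1]$. It earns $\frac12+\frac12\ip{\Gamma\pi}{v}$.

Standard Gaussians $X,X'$ with correlation $C$ satisfy $\E\sin X\sin X'=e^{-1}\sinh C$. For uniform $s$ and $u\sim\nu_p(\cdot\mid s)$, the correlation of the two arguments of the sine is $C=D^{-1}\sum_{|U|=k}\chi_U(s+u)$. Its mean is $\rho^k$. All its moments are nonnegative, since a product of characters is a character and $\rho>0$. Hence $\E\ip{\Gamma v}{v}\ge\rho^k/e\ge4\epsilon$, and the policy $\pi=v$ earns at least $\frac12+2\epsilon$ on average.

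Now fix the learner's randomness and the next states returned by the simulator, which are independent of $\theta$. The output is determined by $n$ reward bits, so it belongs to a list of at most $2^n$ policies that does not depend on $\theta$. For each listed $\pi$, the function $\theta\mapsto\ip{\Gamma\pi}{v}$ has mean zero and is $D^{-1/2}$-Lipschitz, by Parseval's identity. By Gaussian concentration it is sub-Gaussian with variance factor $1/D$. The expected maximum over the list is therefore at most $\sqrt{2n\ln2/D}$~\citep{blm}. A loss of at most $\epsilon$ forces this quantity to be at least $2\epsilon$, so $n\ge\epsilon^2D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
We use the standard Fourier argument for statistical queries~\citep{blum}, with a code that protects the hidden parity from noise. Let $j=\lfloor b\rfloor-1$.

\emph{The code.} Draw a uniformly random subspace $C\subset\{0,1\}^j$ of dimension $\lfloor j/2\rfloor$ and a uniformly random hyperplane $C_0$ of $C$. A fixed nonzero vector lies in $C$ with probability at most $2^{2-j/2}$, and the same holds for $C_0^\perp$. Since $h(1/10)<1/2$, for large $j$ we can fix $C$ and $C_0$ so that all nonzero vectors of $C$ and of $C_0^\perp$ have weight above $j/10$. Choose $w_0\in C_0^\perp\setminus C^\perp$, and identify vectors with their supports. Let $\dec:\{0,1\}^j\to C$ subtract from its argument a fixed minimum-weight element of its coset.

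\emph{The instance.} Draw a uniformly random tuple $J$ of $j$ distinct coordinates. Under both actions $a\in\{\pm1\}$, the next state is uniform on $\{s:s_J\in C\}$. The column sums are at most $2^{j+1}\le2^b$. The reward at $(u,a)$ is $\mathbf 1\{a=\chi_{w_0}(\dec(u_J))\}$.

For large $j$, fewer than $j/20$ of the hidden bits are flipped with probability at least $0.9$. Decoding commutes with adding a codeword. So in $\cM_p$, for all $s$ with $s_J\in C$,
\[
\E[2R-1\mid s,a]=\alpha\,a\,\chi_{w_0}(s_J)\qquad\text{for a constant }\alpha\ge0.8.
\]
The optimal average reward is thus at least $0.9$. Relative to the uniform law on $(s,a,R,s')$, a stationary transition of random play has density
\[
\Big(\sum_{w\in C^\perp}\chi_w(s_J)\Big)\Big(1+\alpha\,a\,(2R-1)\chi_{w_0}(s_J)\Big)\Big(\sum_{w\in C^\perp}\chi_w(s'_J)\Big).
\]

\emph{One query.} This density is $1$ plus at most $4^j$ characters with coefficients in $[0,1]$. Each of them involves $k$ coordinates of $s$, or $k$ coordinates of $s'$, for some $j/10<k\le\sqrt N$. Over the choice of $J$, it equals any given character with probability at most $1/\binom Nk\le N^{-j/20}$.

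Fix a query, and let $Z$ be the difference between its true mean and its mean under the uniform law. Parseval's identity and the triangle inequality give
\[
\E Z^2\le16^jN^{-j/20}\le\tau^4,\qquad\tau:=N^{-j/100},
\]
provided $N\ge N_0$. Hence $|Z|>\tau$ has probability at most $\tau^2$.

\emph{All queries.} Suppose that the learner makes at most $1/\tau$ queries of tolerance at least $\tau$. Run it with the means under the uniform law as answers. Its queries and its output $\pi$ are then independent of $J$. Append the query $\pi(s)\,a\,(2R-1)$, where $\pi(s)$ is the mean action. This query has uniform mean $0$ and true mean $2g^\pi-1$.

With probability at least $1-2\tau$, all these queries have $|Z|\le\tau$. In that case the answers were admissible and $g^\pi\le(1+\tau)/2$. The expected loss is therefore at least $(1-2\tau)(0.4-\tau/2)$, which exceeds $1/4$ for large $N_0$.
\end{proof}

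\end{document}
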